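# A Stochastic Gauss-Newton Algorithm for Online PCA with Relative Error on Every Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a stochastic Gauss-Newton (SGN) iteration with one constant stepsize solves online principal component analysis to relative accuracy for all covariance matrices at once. Given a stream of sub-Gaussian vectors in $\mathbb R^n$, a damped and randomly perturbed version of the SGN method of Zhou, Liu and Xu returns a $p$-dimensional subspace whose reconstruction error is within a factor $1+\varepsilon$ of the optimum. It reads $O(p\varepsilon^{-2}\log^7(p/\varepsilon))$ samples and stores $O(p\log(p/\varepsilon))$ vectors. Neither these numbers nor the stepsize depends on the dimension, the scale, the condition number or any eigengap. Up to the logarithm, the sample size is minimax optimal even among offline estimators. The sketching methods known to give such a guarantee pay a factor $1/\varepsilon$ in memory, which is unavoidable for worst-case streams.

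## 1 Introduction

Principal component analysis (PCA) summarizes a random vector by a low-dimensional subspace. Let $a\in\mathbb R^n$ have mean zero and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. The reconstruction error of a subspace $V$ with orthogonal projector $\Pi_V$, and its minimum over subspaces of dimension $p$, are
$$\mathcal L(V)=\mathbb E\|a-\Pi_Va\|^2,\qquad \mathcal L_p=\sum_{j>p}\lambda_j .$$
In online PCA (OPCA), each sample is seen once and only a few vectors can be stored. We make two assumptions.

[A1] (i.i.d.) *The samples are independent copies of $a$.*

[A2] (sub-Gaussian) *$\mathbb E\exp(y^\top a)\le\exp(K^2y^\top\Sigma y/2)$ for all $y\in\mathbb R^n$.*

Gaussian vectors satisfy [A2] with $K=1$. We assume nothing about $\Sigma$, and seek a subspace of dimension at most $p$ with
$$\mathcal L(V)\le(1+\varepsilon)\mathcal L_p. \tag{1.1}$$

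For Gaussian data, offline PCA achieves (1.1) with $O(p/\varepsilon^2)$ samples, because the sample matrix is a projection-cost preserving sketch of $\Sigma^{1/2}$ [6]. Passing these samples through Frequent Directions [9] gives a one-pass method that stores $O(p/\varepsilon)$ vectors. For worst-case streams, $\Omega(np/\varepsilon)$ bits are necessary [24]. Random order has been used to save memory for the top eigenvector, under a gap assumption [15].

The main methods that store about $p$ vectors are Oja's iteration [19] and the block power method [18, 12, 4]. Nearly optimal rates for Oja's iteration are known with an eigengap [14, 13] and without one [3]. Recent work treats general gap-free updates for $p=1$ [10], unknown eigengaps [22], small spectral tails [25] and additive regret [27]. All these bounds either involve an eigengap or measure the error in units of $\lambda_1$ or $\|a\|^2$. When they are converted to (1.1), the sample size is unbounded as $\Sigma$ varies.

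A different approach starts from the symmetric low-rank product (SLRP) model $\min_X\frac12\|XX^\top-\Sigma\|_{\mathrm F}^2$ and the Gauss-Newton method of Liu, Wen and Zhang [17]. Zhou, Liu and Xu [26] introduced its stochastic version, SGN, and observed that nearly the same stepsizes work for very different data. Their theory does not establish this uniformity. It is a diffusion approximation for a fixed $\Sigma$, and its stepsizes use the distance from $\lambda_p$ to the next distinct eigenvalue.

Their calculation does suggest what might be true. For stepsize $\alpha$ and batchsize one, the bound on the squared angles in the proof of [26, Theorem 3.2] is a sum over $j\le p<l$ of terms $\alpha\lambda_l/(2(\lambda_j-\lambda_l))$. In the reconstruction error, the same squared angle has weight $\lambda_j-\lambda_l$. The gaps cancel and leave $\alpha p\mathcal L_p/2$, a relative error that does not depend on the spectrum. This is only a local heuristic. Our aim is a global, finite-sample theorem of this form.

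### 1.1 Contributions

We propose a perturbed SGN method (PSGN) and prove that it achieves (1.1) for every $\Sigma$, with $\widetilde O(p/\varepsilon^2)$ samples and $O(p\log(p/\varepsilon))$ stored vectors (Theorem 3.2). Its parameters depend only on $p$, $\varepsilon$ and $K$. We know of no earlier one-pass guarantee of the form (1.1) that has both a sample size independent of $\Sigma$ and memory sublinear in $1/\varepsilon$.

PSGN is not the algorithm of [26] verbatim. It damps the SGN step at second order, adds a small random perturbation, carries extra columns and extracts its output by Rayleigh-Ritz steps.

Global analyses of Oja's iteration use the fact that it applies a product of random matrices to the initial point. SGN has no such structure. We study the SLRP residual $\Sigma-XX^\top$ instead, which evolves additively. After suitable weighting, its leading singular values cannot increase along the mean Gauss-Newton direction (Lemma A.1). The perturbation then makes them decrease at a rate independent of the spectrum, even at saddle points.

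Several ingredients are borrowed. The damping is the orthographic retraction [1], and related rank-one updates appear in subspace tracking [20]. Adding noise to escape saddle points [8] and oversampling [11] are standard. We also use trace exponentials [2], a moving barrier in the spirit of [5], and weights modeled on ridge leverage scores [7].

### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|y\|_B^2=y^\top By$. We write $\sigma_j$ for the $j$-th largest singular value and put $\lambda_j=0$ for $j>n$. Functions such as $\max(\Sigma,u)$ and $\mathbf 1_{\{\Sigma\ge\mu\}}$ act on eigenvalues.

For an iterate $X$, let $\Pi$ be the projector onto its column space, and put
$$\Pi^\perp=I-\Pi,\qquad M=XX^\top,\qquad Z=\Sigma-M,\qquad N=\Pi^\perp\Sigma\Pi^\perp .$$
A prime denotes the value after one step. Constants hidden in $\lesssim$, and the constants $C_1,C_2,C_3$, depend only on $K$. They do not depend on the constant $C_0$ introduced below.

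### 1.3 Organization

Section 2 describes the algorithm. Section 3 states the main results and proves them from two one-step lemmas, which are proved in the appendices. Section 4 concludes.

## 2 Algorithm

### 2.1 A damped and perturbed SGN step

Let $X\in\mathbb R^{n\times\ell}$, and split a new sample as $a=x+r$ with $x=\Pi a$. The SGN direction of [26] for batchsize one is
$$S(X)=\left(\tfrac12x+r\right)(X^\dagger a)^\top-\tfrac12X .$$
Given $\alpha,\rho\in(0,1)$, put $q=\sqrt{\alpha/(1-\alpha)}\,X^\dagger a$ and $\gamma=\sqrt{1+\|q\|^2}$. Draw $\xi$ uniformly from the unit vectors of $\mathbb R^\ell$ orthogonal to $q$. The PSGN step is
$$X'=\sqrt{1-\alpha}\,X+\sqrt\alpha\left(\frac{xq^\top}{1+\gamma}+\frac{r(q+\sqrt\rho\,\xi)^\top}{\gamma}\right). \tag{2.1}$$
For $\rho=0$ this is $X+\alpha S(X)+O(\alpha^2)$. When $X$ has full column rank, a step costs $O(n\ell)$ operations if $(X^\top X)^{-1}$ is updated by the Woodbury formula. The analysis does not need full rank.

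The damping gives an exact recursion for $M$. Since $\sqrt{1-\alpha}\,Xq=\sqrt\alpha\,x$, the terms of (2.1) without $r$ add up to $\sqrt{1-\alpha}\,X(I+qq^\top)^{1/2}$. This square root maps $q$ to $\gamma q$ and fixes $\xi$. Multiplying out, we get
$$\Delta:=M'-M=\alpha(aa^\top-M-\vartheta rr^\top)+\iota\,(X\xi r^\top+r\xi^\top X^\top), \tag{2.2}$$
where $\vartheta=(1-\rho)/\gamma^2\le1-\rho$ and $\iota=\sqrt{\alpha(1-\alpha)\rho}/\gamma\le\sqrt{\alpha\rho}$. As $\xi$ is symmetric given $a$,
$$\mathbb E\Delta=\alpha(Z-\widetilde N),\qquad 0\preceq\widetilde N:=\mathbb E[\vartheta rr^\top]\preceq N. \tag{2.3}$$

### 2.2 PSGN for OPCA

Let $0<\varepsilon\le1/2$, and let $C_0$ be a sufficiently large integer depending only on $K$. We set
$$\beta=C_0\left\lceil\log\frac p\varepsilon\right\rceil,\quad \ell=C_0\beta p,\quad \rho=\frac{\varepsilon}{\beta^2},\quad \alpha=\frac{\rho}{C_0\beta\ell},\quad m=\left\lceil\frac{\beta}{\alpha\rho}\right\rceil,\quad h=\left\lceil\frac{C_0\ell}{\varepsilon^2}\right\rceil. \tag{2.4}$$
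Then $\beta\ge C_0$, $m\le\alpha^{-2}$ and $e^{-\beta/20}\le\alpha^5$.

**Algorithm 1** (PSGN for top-$p$ OPCA).

1. Read $\ell$ samples and set $X^{(0)}=\ell^{-1/2}[a^{(1)},\dots,a^{(\ell)}]$.
2. Draw $C_0\beta$ checkpoints independently and uniformly from $\{m,\dots,2m-1\}$.
3. For $k=0,\dots,2m-1$:
   - If $k$ is a checkpoint, read $h$ new samples. Minimize their mean reconstruction error over the subspaces of $\operatorname{span}X^{(k)}$ of dimension at most $p$. Keep the minimizer if its empirical error is the smallest so far.
   - Read one new sample and compute $X^{(k+1)}$ by (2.1).

**Output:** the subspace $\widehat V$ kept last.

A checkpoint only accumulates the sum of the $\|r\|^2$ and the $\ell\times\ell$ second moment matrix of the projected samples. The total memory is therefore $O(n\ell)$.

## 3 Theory of algorithm

### 3.1 Preliminaries

The algorithm commutes with rotations and rescalings of the data. We therefore take $\Sigma$ diagonal with $\mathcal L_p\le p$. Put
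$$z=\lambda_{2p+1}\le1,\qquad u_*=(z+\varepsilon)/2\in[\varepsilon/2,1].$$
Let $F_1$ be the continuous function that rises linearly from $0$ to $1$ on $[z,z+\varepsilon]$ and is constant on either side. Let $F_2$ do the same on $[z-\varepsilon,z]$. Put
$$P_1=\mathbf 1_{\{\Sigma\ge z+\varepsilon\}},\qquad P_2=\mathbf 1_{\{\Sigma\ge z-\varepsilon\}}.$$
*Objects with index $2$ are used only when $z\ge10\varepsilon$.*

For a *level* $u\in[u_*,1]$ and $i=1,2$, define
$$\Theta=\max(\Sigma/400,u),\quad R=\Theta^{-1},\quad \omega_i=(F_i(\Sigma)R)^{1/2},\quad G_i=R^{1/2}Z\omega_i,\quad A_i=G_i^\top G_i,$$
$$A_0=\max(\Sigma,u)^{-1/2}M\max(\Sigma,u)^{-1/2}.$$
We have $\operatorname{tr}(R\Sigma)\le400p+p/u\lesssim p/u$. Also $\operatorname{rank}\omega_1\le2p$ and $\operatorname{rank}\omega_2\le\operatorname{rank}P_2\le p+p/(9\varepsilon)\le1/\alpha$.

We control the norms of $A_0,A_1,A_2$ through
$$\Phi(A)=1+\operatorname{tr}(e^{\beta A}-I).$$
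For $A\succeq0$ of rank at most $1/\alpha$, it satisfies $e^{\beta\|A\|}\le\Phi(A)\le\alpha^{-1}e^{\beta\|A\|}$.

For a diagonal matrix $\phi$ and $T\in\{\Pi,\Pi^\perp\}$, the relation $T_{jj}=\sum_lT_{jl}^2$ gives
$$\operatorname{tr}(\phi\Sigma T)-\operatorname{tr}(\phi T\Sigma T)=\sum_{j<l}(\phi_j-\phi_l)(\lambda_j-\lambda_l)\Pi_{jl}^2. \tag{3.1}$$
Let $\Gamma_i\ge0$ be the value of (3.1) for $\phi=P_i$. It measures how much the iterate mixes eigenvectors from the two sides of the cutoff.

**Definition.** An iterate is *$u$-regular* if $\|A_0\|\le1.1$ and $\|A_1\|\le1$ at level $u$.

**Lemma 3.1.** *If $X$ is $u$-regular, then*
$$M\preceq440\,\Theta,\qquad\|N\|\le3u,\qquad\|\Pi^\perp\Theta\Pi^\perp\|\le1.01u,\qquad\|G_2\|\le40.$$
*If moreover $u=u_*$, then $\|P_1\Pi^\perp\|^2\le1/2$ and $\|\mathbf 1_{\{\Sigma\ge z\}}\Pi^\perp\|^2\le\|A_2\|/2$.*

*Proof.* The first bound follows from $\max(\Sigma,u)\preceq400\Theta$. Let $w$ be a unit vector with $\Pi w=0$. Then $Zw=\Sigma w$, so
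$$\|\omega_i\Sigma w\|^2\le\|A_i\|\,\|w\|_\Theta^2. \tag{3.2}$$
For $\lambda\ge2u$ we have $\omega_1^2\lambda^2\ge2\lambda$. Hence $w^\top\Sigma w\le2u+\frac12\|w\|_\Theta^2$, while $\|w\|_\Theta^2\le u+w^\top\Sigma w/400$. These two inequalities give the second and third bounds.

The weights $\omega_1$ and $\omega_2$ agree for $\lambda\ge2u$. For a unit vector $v$ supported on $\lambda<2u$ and $y=\omega_2v$, we have $\|\Sigma y\|_R\le2$ and $\|My\|_R^2\le440\,y^\top My\le968$. Thus $\|G_2\|\le1+2+32$.

Finally, if $F_i(\mu)=1$ and $\mu\le2u$, then (3.2) gives $\|\mathbf 1_{\{\Sigma\ge\mu\}}w\|^2\le1.01(u/\mu)^2\|A_i\|$. Take $\mu=2u_*$ for $i=1$, and $\mu=z\ge1.8u_*$ for $i=2$. ∎

We also use the covariance bound of Koltchinskii and Lounici [16, Theorem 9], in the following form. Suppose that a centered vector satisfies [A2], and that its covariance has norm at most $b$ and trace at most $bd$, where $d\ge1$. Then the sample covariance of $j\ge d$ independent copies satisfies
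$$\|\text{sample covariance}-\text{covariance}\|\lesssim b\sqrt{d/j}\quad\text{with probability at least }1-e^{-d}. \tag{3.3}$$
Linear images of $a$ inherit [A2].

### 3.2 Main results

**Theorem 3.2.** *Under [A1] and [A2], there is a constant $C$ depending only on $K$ with the following property. For every $n$, $p\le n$, $\Sigma$ and $0<\varepsilon\le1/2$, the output of Algorithm 1 satisfies*
$$\mathcal L(\widehat V)\le(1+C\varepsilon)\,\mathcal L_p$$
*with probability at least $0.9$. The algorithm reads $O(p\varepsilon^{-2}\log^7(p/\varepsilon))$ samples in one pass and stores $O(np\log(p/\varepsilon))$ numbers.*

Replacing $\varepsilon$ by $\varepsilon/C$ gives (1.1). The next statement shows that the sample size is optimal up to the logarithm. It follows from a standard Fano argument of the kind used in [23].

**Proposition 3.3.** *Suppose that an estimator, online or not, achieves (1.1) with probability $0.9$ for all centered Gaussian distributions on $\mathbb R^{2p}$. Then it uses $\Omega(p/\varepsilon^2)$ samples.*

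**Remark 3.4** (Comparison with previous work). The results of [26] allow exact ties at $\lambda_p$, but deteriorate when ties are replaced by near ties. Theorem 3.2 is uniform over both. It also allows $\lambda_1/\mathcal L_p$ and $n$ to be arbitrarily large at no cost in samples, not even a logarithmic one. Compared with Frequent Directions, the memory overhead drops from $1/\varepsilon$ to $\log(p/\varepsilon)$.

The proof rests on two lemmas. In both, $X$ is fixed and the level is held fixed during the step. We write
$$\mathcal G=\{\|a\|_R^2\le\ell/u\},\qquad\mathbb E_{\mathcal G}[Y]=\mathbb E[Y\mathbf 1_{\mathcal G}],\qquad\kappa_i=\|\omega_iX\|_{\mathrm F}^2.$$

**Lemma 3.5.** *Let $X$ be $u$-regular. Then $\mathbb P(\mathcal G^c)\le e^{-\beta}$, and on $\mathcal G$ each of $A_0,A_1,A_2$ changes by at most $1/\beta$ in norm. Moreover,*
$$\mathbb E_{\mathcal G}\Phi(A_0')\le\left(1-\tfrac14\beta\alpha\rho\right)\Phi(A_0)+4\alpha^{-1}e^{1.05\beta}, \tag{3.4}$$
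*and for $i=1,2$,*
$$\mathbb E_{\mathcal G}\Phi(A_i')\le\left(1-\beta\alpha\rho\Big(\frac13-\frac{C_1\beta\kappa_i}{\ell}\Big)\right)\Phi(A_i)+4\alpha^{-1}e^{0.81\beta\max(1,\|A_i\|)}. \tag{3.5}$$

**Lemma 3.6.** *Let $X$ be $u_*$-regular and put $\Psi_i=\|R^{1/2}ZR^{1/2}P_i\|_{\mathrm F}^2$. Then for $i=1,2$,*
$$\mathbb E_{\mathcal G}[\Psi_i'-\Psi_i]\le\frac{\alpha}{u_*}\,(C_1\rho p-\Gamma_i).$$

*Proof of Theorem 3.2.* It suffices to show that $\mathcal L(\widehat V)\le\mathcal L_p+C\varepsilon p$ with probability at least $0.9$ whenever $\mathcal L_p\le p$. Indeed, if $\mathcal L_p>0$ we rescale so that $\mathcal L_p=p$, and if $\mathcal L_p=0$ we let the scale tend to infinity.

The argument has three phases. The first captures all eigenvectors above $z+\varepsilon$. The second finds $p$ directions above $z-\varepsilon$, even when there are too many such eigenvectors to store. The third shows that the captured directions are accurate.

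*[Phase 1].* Use the levels $u_k=\max(u_*,e^{-\alpha\rho k/20})$, so that $u_k=u_*$ for $k\ge m$. Let $\mathcal G_k$ be the event $\mathcal G$ for step $k$. Let $\mathcal H_k$ be the event that $X^{(j)}$ is $u_j$-regular for all $j\le k$ and that $\mathcal G_j$ holds for all $j<k$. We show that $\mathbb P(\mathcal H_{2m})\ge0.99$.

Apply (3.3) to $R^{1/2}a$ at level $1$, with $b=400$ and $d=\beta p$. With probability at least $1-e^{-\beta}$, the initial point has $\|R^{1/2}ZR^{1/2}\|\le0.05$. In that case $\|A_0\|\le\theta_0:=1.05$ and $\|A_1\|\le\theta_1:=0.81$. We condition on such an initial point.

At a regular iterate $\kappa_1\le880p$, so for $i=1$ the factor in (3.5) is at most $1-\beta\alpha\rho/4$. Passing from $u_k$ to $u_{k+1}$ multiplies each eigenvalue of $A_0'$ and $A_1'$ by at most $e^{\alpha\rho/10}$. On $\mathcal G_k$ these eigenvalues are at most $1.2$, so each increases by at most $\alpha\rho/8$. Thus $\Phi$ becomes at most $e^{\beta\alpha\rho/8}\Phi+\alpha^{-1}$. On $\mathcal H_k$, conditionally on the past, we obtain
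$$\mathbb E\big[\Phi(A_i^{(k+1)})\mathbf 1_{\mathcal G_k}\big]\le\Phi(A_i^{(k)})+10\alpha^{-1}e^{\beta\theta_i},\qquad i=0,1.$$

Stop this process at the first irregular iterate, and set it to zero if some $\mathcal G_k$ fails earlier. Its expectation at time $2m$ is $\lesssim\alpha^{-3}e^{\beta\theta_i}$. At an irregular iterate, $\Phi(A_i)\ge e^{\beta(\theta_i+0.05)}$ for $i=0$ or $i=1$. Markov's inequality gives
$$\mathbb P(\mathcal H_{2m}^c)\lesssim me^{-\beta}+\alpha^{-3}e^{-\beta/20}\lesssim\alpha^2.$$

*[Phase 2].* Call a time $k\in[m,2m)$ *rich* if $\sigma_p(P_2\Pi)^2\ge p/\ell$, and *poor* otherwise. If $z<10\varepsilon$, call all times rich. We show that on $\mathcal H_{2m}$, outside an event of probability $e^{-\beta}$, the number of rich times satisfies
$$m_{\rm rich}\gtrsim m/\beta. \tag{3.6}$$

Assume $z\ge10\varepsilon$, and consider a regular iterate at a poor time. By the Courant-Fischer theorem, the span of the top $p$ eigenvectors contains a unit vector $y$ with $\|\Pi y\|^2<p/\ell\le1/2$. Lemma 3.1 then gives $\|A_2\|\ge1$.

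Moreover, $\|\omega_2X\|^2\le440$ and $\sigma_{2p+1}(X)^2\le2.2u_*$. Since $\omega_2X=\omega_2P_2\Pi X$,
$$\sigma_{3p}(\omega_2X)^2\le\|\omega_2\|^2\,\sigma_p(P_2\Pi)^2\,\sigma_{2p+1}(X)^2\le2.2\,p/\ell.$$
Hence $\kappa_2\le1400p$ at poor times. At rich times we use $\kappa_2\le440\ell$.

Put $\widehat\Phi=\Phi(A_2)+e^\beta$. The last term of (3.5) is at most $\alpha^3\widehat\Phi$, and $\Phi(A_2)\ge\widehat\Phi/2$ at poor times. Therefore
$$\mathbb E_{\mathcal G}\widehat\Phi'\le\begin{cases}e^{-\beta\alpha\rho/10}\,\widehat\Phi&\text{at poor times,}\\ e^{C_2\beta^2\alpha\rho}\,\widehat\Phi&\text{at rich times.}\end{cases}$$
We have $\widehat\Phi\ge e^\beta$ always, and $\widehat\Phi\le e^{1601\beta}$ at a regular iterate. Iterating from $m$ to $2m$ yields
$$\mathbb E\left[\mathbf 1_{\mathcal H_{2m}}\exp\left(\beta\alpha\rho\Big(\frac{m-m_{\rm rich}}{10}-C_2\beta\,m_{\rm rich}\Big)\right)\right]\le e^{1600\beta}.$$
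So on $\mathcal H_{2m}$, outside an event of probability $e^{-\beta}$, the inner bracket is at most $1601/(\alpha\rho)\le m/20$. This proves (3.6).

*[Phase 3].* The matrix inside $\Psi_i$ is $R\Sigma P_i$, of norm at most $400$, minus a matrix of rank at most $\ell$. By the Eckart-Young theorem, $\Psi_i\ge\|R\Sigma P_i\|_{\mathrm F}^2-400^2\ell$ always. At a regular iterate, $\Psi_i-\|R\Sigma P_i\|_{\mathrm F}^2\lesssim\ell$.

The sum $\sum_{k=m}^{2m-1}(\Psi_i^{(k+1)}-\Psi_i^{(k)})\mathbf 1_{\mathcal H_k\cap\mathcal G_k}$ telescopes, so it is at least $-O(\ell)$. Lemma 3.6 gives
$$\sum_{k=m}^{2m-1}\mathbb E\big[\Gamma_i^{(k)}\mathbf 1_{\mathcal H_k}\big]\lesssim m\rho p+\ell/\alpha\lesssim C_0m\rho p.$$
Combine Markov's inequality with the first two phases. With probability at least $0.95$, the event $\mathcal H_{2m}$ and (3.6) hold, and at least half of the rich times satisfy
$$\Gamma_i\lesssim C_0\beta\rho p,\qquad i=1,2. \tag{3.7}$$

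*[Combination of three phases].* Fix such a time. Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $\Pi\Sigma\Pi$, so that $0\le b_j\le\lambda_j$. The best subspace of $\operatorname{span}X$ of dimension at most $p$ has error $\mathcal L_p+\sum_{j\le p}(\lambda_j-b_j)$.

For each $i$, take an orthonormal basis $x_j$ of $\operatorname{span}X$ consisting of eigenvectors of $\Pi P_i\Pi$, with eigenvalues $c_1\ge c_2\ge\cdots$. Write $x_j=\sqrt{c_j}\,v_j+\sqrt{1-c_j}\,w_j$ with unit vectors $v_j\in\operatorname{ran}P_i$ and $w_j\in\ker P_i$, omitting terms with coefficient zero. The $v_j$ are orthonormal, and the left side of (3.1) gives
$$\Gamma_i=\sum_jc_j(1-c_j)\big(v_j^\top\Sigma v_j-w_j^\top\Sigma w_j\big)=\sum_jc_j\big(v_j^\top\Sigma v_j-x_j^\top\Sigma x_j\big). \tag{3.8}$$
All terms are nonnegative.

Take $i=1$ and $j_1=\operatorname{rank}P_1$. Lemma 3.1 gives $c_j\ge1/2$ for $j\le j_1$, and $v_1,\dots,v_{j_1}$ span $\operatorname{ran}P_1$. By (3.8) and Ky Fan's principle,
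$$\sum_{j\le j_1}(\lambda_j-b_j)\le2\Gamma_1.$$

For $j>j_1$ we have $\lambda_j<z+\varepsilon$. If $z<10\varepsilon$, the indices $j_1<j\le p$ therefore contribute at most $11\varepsilon p$.

Otherwise take $i=2$ and $\mu=z-\varepsilon$. By (3.8), the compression of $(\mu-\Sigma)_+$ to $\operatorname{span}(x_1,\dots,x_p)$ has trace at most $\Gamma_2/c_p\le\ell\Gamma_2/p$. Since $\Sigma\succeq\mu-(\mu-\Sigma)_+$, Weyl's inequality and interlacing give $\sum_{j\le p}(\mu-b_j)_+\le\ell\Gamma_2/p$. The indices $j_1<j\le p$ then contribute at most $2\varepsilon p+\ell\Gamma_2/p$.

In both cases, (3.7) and (2.4) give
$$\sum_{j\le p}(\lambda_j-b_j)\lesssim C_0^2\,\varepsilon p. \tag{3.9}$$
Thus (3.9) holds at a fraction $\gtrsim1/\beta$ of the times in $[m,2m)$. The $C_0\beta$ checkpoints are independent of the trajectory, so one of them is such a time with probability at least $0.99$.

It remains to check the selection. At a checkpoint with sample covariance $\widehat\Sigma$, the empirical error of $V\subseteq\operatorname{span}X$ is
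$$\operatorname{tr}(\Pi^\perp\widehat\Sigma)+\operatorname{tr}\big((\Pi-\Pi_V)\widehat\Sigma\big).$$
Since $\mathbb E\|r\|^4\lesssim(\mathbb E\|r\|^2)^2$, Chebyshev's inequality puts the first term within a factor $1\pm\varepsilon$ of its mean, except with probability $\lesssim1/(C_0\ell)$. Applying (3.3) to the whitened vector $\Pi a$ gives
$$(1-\varepsilon)\Pi\Sigma\Pi\preceq\Pi\widehat\Sigma\Pi\preceq(1+\varepsilon)\Pi\Sigma\Pi,$$
except with probability $e^{-\ell}$. There are at most $\ell$ checkpoints. So with probability at least $0.99$, every candidate at every checkpoint has empirical error within a factor $1\pm\varepsilon$ of $\mathcal L(V)$. The selection then loses a factor of at most $1+4\varepsilon$. Together with (3.9), this proves the error bound. The sample and memory bounds follow from (2.4). ∎

*Proof of Proposition 3.3.* By the metric entropy bound for the Grassmannian [21], there are an absolute constant $\eta>0$ and at least $e^{4p^2}$ rank-$p$ projectors in $\mathbb R^{2p}$ at mutual Frobenius distance at least $\eta\sqrt p$. For each such $P$, take $\Sigma=I+\theta P$ with $\theta=9\varepsilon/\eta^2$.

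Then $\mathcal L_p=p$, and $\mathcal L(V)-\mathcal L_p=\frac\theta2\|\Pi_V-P\|_{\mathrm F}^2$ when $\dim V=p$. Hence any subspace satisfying (1.1) determines $P$. The Kullback-Leibler divergence between two of these distributions is at most $\theta^2p/2$. For $j$ samples, Fano's inequality gives $3.6p^2\le j\theta^2p/2+\log2$, which is the claim. ∎

## 4 Concluding remarks

A Gauss-Newton iteration with a data-independent stepsize attains the minimax relative error of offline PCA, up to logarithms, in nearly the memory needed to store the answer. This gives a precise form to the robustness observed in [26].

We have not optimized the constants or the logarithms, and (2.4) is not meant as a practical parameter choice. We do not know whether the theorem holds for unperturbed SGN with exactly $p$ columns, or whether the last iterate can replace the checkpoints. Since the iteration is time-homogeneous, it is also natural to ask how well it tracks a drifting covariance.

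## Appendix A. A deterministic inequality for the residual

Throughout the appendices, $X$ is $u$-regular. We divide $a$ and $X$ by $\sqrt u$, and rescale the arguments of the $F_i$ accordingly. This leaves $A_i$, $\kappa_i$, $\Psi_i$ and $\mathcal G$ unchanged, and divides $\Gamma_i$ by $u$.

Now $\Theta=\max(\Sigma/400,1)$ and $\|N\|\le3$. Put $\bar z=z/u$ and $g=\varepsilon/u\le2$. Each $F_i$ is nondecreasing, is $(1/g)$-Lipschitz, and equals $1$ on $[2,\infty)$.

Fix $i\in\{1,2\}$ and drop it from the notation. Let $v$ be a unit eigenvector of $A$ with eigenvalue $s^2$, where $s\ge0.9\max(1,\|G\|)$. Define $\mu>0$ by $\mu^2F(\mu)=s^2$, and put $t=s/\mu=\sqrt{F(\mu)}$. Since $s\le\mu\le\max(s,2)$ and $F(\mu)>0$,
$$0.9\max(1,\bar z)\le\mu\le40,\qquad0.45\le t\le1. \tag{A.1}$$
Put
$$y=\omega v,\qquad\zeta=RZy/s,\qquad w=\tfrac12\Pi^\perp(\zeta+y/t),\qquad\delta=s-t\,w^\top\Sigma w.$$
Then $\|y\|_\Theta\le1$, $\|\zeta\|_\Theta=1$, $\zeta^\top Zy=s$ and $\omega Z\zeta=sv$.

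**Lemma A.1.** *We have $\delta\ge0$ and $\|\zeta-w\|_\Theta^2+\|y-tw\|_\Theta^2\lesssim\delta/g$.*

*Proof.* We identify diagonal matrices with functions of $\lambda$. Let $f=\omega^2/t^2$ and $\nu=\lambda/\mu$, and define
$$\psi=4-R-f-2\nu+f\nu^2-\Theta=(\nu-1)\big(f(\nu+1)-2\big)-(\Theta-1)^2/\Theta.$$
We first check that
$$\psi\ge(\Theta-1)^2/\Theta,\qquad\psi\gtrsim g\,\Theta(f-1)^2. \tag{A.2}$$

If $\lambda\le400$, then $\Theta=1$ and $\psi=f(\nu-1)^2+2(\nu-1)(f-1)$. The difference $f-1=(F(\lambda)-F(\mu))/t^2$ has the sign of $\nu-1$, and $|f-1|\lesssim|\nu-1|/g$. This gives (A.2).

If $\lambda>400$, then $\nu\ge10\Theta$ and $f\nu=400/(t^2\mu)\ge10$. Hence $\psi\ge9\Theta\cdot8-\Theta\ge\Theta$. Since $f\le5$ and $g\le2$, (A.2) holds again.

Let $E_1=\|\zeta-Rw\|_\Theta^2$ and $E_2=\|v-\omega w/t\|^2$. As $(\zeta+y/t)^\top w=2\|w\|^2$, expanding the squares gives $E_1+E_2=2-w^\top(4-R-f)w$. Also $2\delta/s=2-2w^\top\nu w$. Therefore
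$$2\delta/s=E_1+E_2+w^\top\psi w+w^\top(\Theta-f\nu^2)w. \tag{A.3}$$

Since $Zw=\Sigma w$, the last term equals $w^\top Hw$, where $H=\Theta-Z\omega^2Z/s^2$. We have $H\zeta=0$ and $H\succeq(1-\|G\|^2/s^2)\Theta\succeq-\Theta/4$. Thus
$$w^\top Hw=(w-\zeta)^\top H(w-\zeta)\ge-\tfrac14\|\zeta-w\|_\Theta^2.$$
By (A.2),
$$\|\zeta-w\|_\Theta^2\le2E_1+2\|(I-R)w\|_\Theta^2\le2E_1+2w^\top\psi w.$$
Substituting into (A.3), we obtain
$$4\delta/s\ge E_1+E_2+w^\top\psi w.$$
This proves $\delta\ge0$ and the bound on $\zeta-w$. For the other bound, write $y-tw=\omega(v-\omega w/t)+t(f-1)w$, and use $\omega^2\Theta\preceq I$ and (A.2). ∎

## Appendix B. Proof of Lemma 3.5

We begin with the size of the noise. By Lemma 3.1, $\Pi^\perp$ has norm at most $1.01$ with respect to $\|\cdot\|_\Theta$, and by duality with respect to $\|\cdot\|_R$. Hence $R^{1/2}a$, $R^{1/2}r$ and $R^{1/2}x$ have covariances of norm $\lesssim1$. The first two covariances have trace $\lesssim p/u$, and the third has rank at most $\ell$.

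Assumption [A2] and Minkowski's inequality give, for every fixed matrix $B$ and $j\ge1$,
$$\big(\mathbb E\|Ba\|^{2j}\big)^{1/j}\lesssim j\,\mathbb E\|Ba\|^2. \tag{B.1}$$
Taking $B=R^{1/2}$ and $j=\beta$, and using $\ell=C_0\beta p$, we get $\mathbb P(\mathcal G^c)\le e^{-\beta}$.

For the perturbation we have $\|X\xi\|_R^2\le440$ and $\mathbb E[\xi\xi^\top\mid a]\preceq I/(\ell-1)$. Note also that $\alpha\ell/u\le2/(C_0\beta^3)$. So on $\mathcal G$, (2.2) gives
$$\|R^{1/2}\Delta R^{1/2}\|\lesssim\alpha\ell/u+\sqrt{\alpha\rho\ell/u}\lesssim\beta^{-2}. \tag{B.2}$$
Since $\|G_i\|\le40$, each of $A_0,A_1,A_2$ changes by at most $1/\beta$ on $\mathcal G$.

For vectors $b_1,b_2$ of $\Theta$-norm at most one, $\mathbb E(b_1^\top\Delta b_2)^2\lesssim1$. The Cauchy-Schwarz inequality therefore gives
$$\|R^{1/2}(\mathbb E_{\mathcal G}\Delta-\mathbb E\Delta)R^{1/2}\|\lesssim e^{-\beta/2}\le\alpha^{10}. \tag{B.3}$$

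**Lemma B.1.** *Let $b=w_0+e$ be a fixed vector with $\Pi w_0=0$ and $\|b\|_\Theta\le1$. Then $\Delta b=\iota(a^\top w_0)X\xi+\chi_b$, where*
$$\mathbb E_{\mathcal G}\|\chi_b\|_R^2\lesssim\alpha^2\ell+\frac{\alpha\rho}{u}\|e\|_\Theta^2+\frac{\alpha^2\ell}{u}\,\mathbb E\big[(1-\vartheta)(a^\top w_0)^2\big].$$

*Proof.* Use $aa^\top-rr^\top=xa^\top+rx^\top$ in (2.2). Since $X^\top w_0=0$,
$$\chi_b=\alpha\big[x(a^\top b)-Mb\big]+\alpha r\big[x^\top e+(1-\vartheta)r^\top e\big]+\iota\big[X\xi(r^\top e)+r(\xi^\top X^\top e)\big]+\alpha(1-\vartheta)(a^\top w_0)r.$$
The first term has mean square $\lesssim\alpha^2\ell$, by Cauchy-Schwarz and (B.1). For the others, use $\|r\|_R^2\lesssim\ell/u$ on $\mathcal G$, together with $\alpha\ell\le\rho$, $u\le1$ and
$$\mathbb E(x^\top e)^2+\mathbb E(r^\top e)^2+\ell\,\mathbb E(\xi^\top X^\top e)^2\lesssim\|e\|_\Theta^2. \qquad∎$$

**Lemma B.2.** *Let $A\succeq0$ be fixed and $D$ be random and symmetric, both of rank at most $1/\alpha$, with $\|D\|\le1/\beta$. Let $\theta>0$ and $|\beta\eta|\le1$. Suppose that $v^\top\mathbb E[D+\beta D^2]v\le\eta$ for every unit eigenvector $v$ of $A$ with eigenvalue at least $\theta$. Then*
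$$\mathbb E\Phi(A+D)\le(1+\beta\eta)\Phi(A)+4\alpha^{-1}e^{\beta\theta}.$$

*Proof.* By the Golden-Thompson inequality, $\Phi(A+D)-\Phi(A)\le\operatorname{tr}\big(e^{\beta A}(e^{\beta D}-I)\big)$. Expand this trace in an eigenbasis of $A$.

The eigenvalues below $\theta$ contribute at most $2\alpha^{-1}e^{\beta\theta}$, because $e^{\beta D}-I$ has nuclear norm at most $2/\alpha$. Since $e^{\beta D}-I\preceq\beta D+\beta^2D^2$, the other eigenvalues $\lambda$ contribute at most $\beta\eta\sum_{\lambda\ge\theta}e^{\beta\lambda}$ in expectation. This last sum differs from $\Phi(A)$ by at most $2\alpha^{-1}e^{\beta\theta}$. ∎

To finish the proof of Lemma 3.5, we apply Lemma B.2 to $D\mathbf 1_{\mathcal G}$, where $D=A'-A$.

*Proof of (3.4).* Let $v$ be a unit eigenvector of $A_0$ with eigenvalue at least $1.05$. By (2.3), $v^\top\mathbb E[D]v\le-\alpha/20$. Lemma B.1 with $b=\max(\Sigma,1)^{-1/2}v$ and $w_0=0$ gives
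$$\beta\,\mathbb E_{\mathcal G}\|Dv\|^2\lesssim\beta\alpha\rho/u\lesssim\alpha/\beta.$$
In view of (B.3), Lemma B.2 applies with $\theta=1.05$ and $\eta=-\alpha\rho/4$. ∎

*Proof of (3.5).* Take $\theta=0.81\max(1,\|A\|)$. Let $v$ be a unit eigenvector with eigenvalue at least $\theta$, and use the notation of Appendix A. Put
$$W=\mathbb E\big[(1-\vartheta)(a^\top w)^2\big]\ge\rho\,w^\top\Sigma w.$$
Since $G'=G-R^{1/2}\Delta\omega$,
$$v^\top Dv=-2s\,\zeta^\top\Delta y+\|\Delta y\|_R^2,\qquad Dv=-G^\top R^{1/2}\Delta y-s\,\omega\Delta\zeta+\omega\Delta R\Delta y. \tag{B.4}$$

We start with the linear term. The arithmetic-geometric mean inequality gives $(r^\top\zeta)(r^\top y)\le t(a^\top w)^2$. By (2.3),
$$-\mathbb E[\zeta^\top\Delta y]\le-\alpha s+\alpha t\,\mathbb E[\vartheta(a^\top w)^2]=-\alpha(\delta+tW). \tag{B.5}$$

Next apply Lemma B.1 to $y$ with $w_0=tw$, and to $\zeta$ with $w_0=w$. In both cases Lemma A.1 gives $\|e\|_\Theta^2\lesssim u\delta/\varepsilon$. With (2.4), this yields
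$$\beta\,\mathbb E_{\mathcal G}\big[\|\chi_y\|_R^2+\|\chi_\zeta\|_R^2\big]\lesssim\frac{\alpha}{C_0}(\rho+\delta+W). \tag{B.6}$$

The leading part of $\Delta y$ needs an explicit constant. The matrix $M$ has rank at most $\ell$ and satisfies $M\preceq1.1\max(\Sigma,1)$. So (A.1) gives
$$\operatorname{tr}(RM)\le1.1\big(800p+\ell\max(1,\bar z)\big)\le1.25(\ell-1)\mu.$$
As $t\mu=s$, it follows that
$$\mathbb E\|\iota t(a^\top w)X\xi\|_R^2\le1.25\,\alpha\rho\,st\;w^\top\Sigma w\le1.25\,\alpha stW. \tag{B.7}$$

In $Dv$, the leading parts of $\Delta y$ and $\Delta\zeta$ are multiplied by $G^\top R^{1/2}$ and $s\omega$, respectively. We have $\|\omega X\|_{\mathrm F}^2=\kappa$ and
$$\|G^\top R^{1/2}X\|_{\mathrm F}^2=\|\Sigma R\,\omega X-\omega X\,X^\top RX\|_{\mathrm F}^2\lesssim\kappa.$$
Since $w^\top\Sigma w\le\mu\le40$, these parts have mean square $\lesssim\alpha\rho\kappa/\ell$. By (B.2), the last term of $Dv$ has norm at most $\|\Delta y\|_R/\beta$ on $\mathcal G$. It therefore adds at most $0.01\,\mathbb E_{\mathcal G}\|\Delta y\|_R^2$ to $\beta\,\mathbb E_{\mathcal G}\|Dv\|^2$.

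We now combine (B.3)–(B.7), splitting $\Delta y$ by the inequality $\|b+b'\|^2\le1.01\|b\|^2+101\|b'\|^2$. This gives
$$v^\top\mathbb E_{\mathcal G}[D+\beta D^2]v\le-2\alpha s(\delta+tW)+1.3\,\alpha stW+C_1\alpha\rho\frac{\beta\kappa}{\ell}+\frac{C_3\alpha}{C_0}(\rho+\delta+W).$$
For large $C_0$, the terms containing $\delta$ or $W$ add up to at most $-\frac12\alpha s(\delta+tW)$. Moreover,
$$\delta+tW\ge\delta+\rho(s-\delta)\ge\rho s,$$
and $s^2\ge0.81$. The whole expression is therefore at most
$$\eta=-\alpha\rho\left(\frac13-\frac{C_1\beta\kappa}{\ell}\right).$$
Since $\kappa\le440\ell$, we have $|\beta\eta|\le1$. Lemma B.2 gives (3.5). ∎

## Appendix C. Proof of Lemma 3.6

Here $u=u_*$. In the rescaled units, $P=P_i$ cuts the spectrum at a point of $[1,2]$. In this appendix put $\omega=R^{1/2}P$ and $\phi=\omega^2\Sigma=\min(\Sigma,400)P$. Then $\phi$ is a nondecreasing function of $\lambda$, and $\phi\succeq P\succeq\omega^2$. Let $\mathcal E$ be the value of (3.1) for this $\phi$, so that $\mathcal E\ge\Gamma_i$.

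By (2.3) and (B.3),
$$\mathbb E_{\mathcal G}[\Psi'-\Psi]\le-2\alpha\operatorname{tr}\big(\omega ZR(Z-\widetilde N)\omega\big)+\mathbb E_{\mathcal G}\|R^{1/2}\Delta\omega\|_{\mathrm F}^2+\alpha^3. \tag{C.1}$$

We first bound the trace. Let $Y=(Z-\widetilde N/2)\omega$ and $V=\Pi^\perp Y=(\Pi^\perp\Sigma-\widetilde N/2)\omega$. Expanding $\|R^{1/2}Y-\Theta^{1/2}V\|_{\mathrm F}^2\ge0$ gives $\|R^{1/2}Y\|_{\mathrm F}^2\ge2\|V\|_{\mathrm F}^2-\|\Theta^{1/2}V\|_{\mathrm F}^2$. Using $R\preceq I$ and (3.1), we find
$$\begin{aligned}\operatorname{tr}\big(\omega ZR(Z-\widetilde N)\omega\big)&=\|R^{1/2}Y\|_{\mathrm F}^2-\tfrac14\|R^{1/2}\widetilde N\omega\|_{\mathrm F}^2\\&\ge\|V\|_{\mathrm F}^2-\tfrac14\|\widetilde N\omega\|_{\mathrm F}^2-\|(\Theta-I)^{1/2}V\|_{\mathrm F}^2\\&=\mathcal E+\operatorname{tr}\big(\phi(N-\widetilde N)\big)-\|(\Theta-I)^{1/2}V\|_{\mathrm F}^2.\end{aligned} \tag{C.2}$$

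We claim that the last term is at most $\mathcal E/2$. Since $\|N\|\le3$, we have $\|V\|\le\sqrt{1200}+1.5\le40$. Hence
$$\|(\Theta-I)^{1/2}V\|_{\mathrm F}^2\le1600\operatorname{tr}\big((\Theta-I)\Pi^\perp\big)\le4\sum_{\lambda_j>400}\lambda_j\Pi^\perp_{jj}.$$
The $j$-th column of $\Pi^\perp$ has squared length $\Pi^\perp_{jj}$, and its Rayleigh quotient for $\Sigma$ is at most $3$. At least half of its squared length therefore lies on coordinates $l$ with $\lambda_l\le6$. Keeping only these pairs in (3.1) gives
$$\mathcal E\ge\sum_{\lambda_j>400}394(\lambda_j-6)\,\frac{\Pi^\perp_{jj}}2\ge190\sum_{\lambda_j>400}\lambda_j\Pi^\perp_{jj},$$
which proves the claim.

For the quadratic term in (C.1), write
$$\Delta=\alpha(xa^\top+rx^\top-M)+\iota(X\xi r^\top+r\xi^\top X^\top)+\alpha(1-\vartheta)rr^\top.$$
The moment bounds of Appendix B give
$$\mathbb E_{\mathcal G}\|R^{1/2}\Delta\omega\|_{\mathrm F}^2\lesssim\frac{(\alpha^2\ell+\alpha\rho)p}{u}+\frac{\alpha^2\ell}{u}\,\mathbb E\big[(1-\vartheta)\|\omega r\|^2\big].$$
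The last expectation is at most $\operatorname{tr}(\phi(N-\widetilde N))$. Since $\alpha\ell/u\le2/(C_0\beta^3)$, this term is absorbed by the corresponding term of (C.2). Thus (C.1) becomes
$$\mathbb E_{\mathcal G}[\Psi'-\Psi]\le-\alpha\mathcal E+C_1\alpha\rho p/u.$$
Using $\mathcal E\ge\Gamma_i$ and undoing the rescaling of $\Gamma_i$ proves the lemma. ∎
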